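\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,mdframed}
\newtheorem{thm}{Theorem}
\newmdtheoremenv{fthm}[thm]{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}_\rho}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\title{Necessary and Sufficient Conditions for Dimension-Free Robust Stability of Discrete-Time LTI Systems under Hard Integral Quadratic Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
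The standard tests based on integral quadratic constraints (IQCs) are sufficient conditions, and they require either a homotopy or a nonnegative storage function. We give an exact condition for a rational discrete-time system subject to $m$ dynamic hard IQCs with offsets, when signals take values in an arbitrary semi-inner product space. Stability with weight $\rho$ holds if and only if every circle $|z|=r$ with $\rho\le r\le\infty$ admits a multiplier, which may depend on $r$. Equivalently, the usual dissipation inequality is feasible after finitely many delayed copies of the constraints are appended. Without these copies it can be exponentially conservative. Signal dimension $2m$ suffices to witness instability, and this number is sharp. For strictly feasible constraints, offsets are not needed and delayed copies make the S-procedure lossless for strict inequalities. Under regularity assumptions we also show that the known one-circle test for exponential stability is necessary for causal operators in the original dimension. Finally, Zames--Falb multipliers give the exact worst-case linear rate, over Hilbert spaces, of every explicit time-invariant linear method that calls gradient or incrementally sector-bounded oracles.
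\end{abstract}

\section{Introduction}

This paper concerns the discrete-time loop
\begin{equation}\label{loop}
e_1=u_1+y_2,\qquad y_1=Ge_1,\qquad e_2=u_2+y_1,\qquad y_2=\Phi e_2,
\end{equation}
where $G$ is rational, linear and time-invariant (LTI). All that is known about $\Phi$ is that certain quadratic sums of its filtered input and output are bounded below on every finite horizon. Such inequalities are called \emph{hard} IQCs. They describe sector bounds, structured uncertainty, delays, and the gradients that appear in optimization algorithms~\cite{MR,Seiler,LRP}.

Two stability tests are in common use. The first checks a frequency-domain inequality on the unit circle and requires a homotopy to a stable loop~\cite{MR}. The second is a linear matrix inequality (LMI) for a nonnegative storage function~\cite{Seiler,LRP}. Both have weighted versions that certify an exponential rate~\cite{LRP,HS,BLPR}.

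Cyrus and Lessard~\cite{CL} pointed out that the necessity of these rate conditions was open. Working in semi-inner product spaces, they treated the case of one static sector bound. Applications usually involve several constraints, with dynamics, and we address that case here.

\paragraph{Main contribution.}
Theorem~\ref{thm:main} characterizes weighted stability under any finite family of hard IQCs with stable rational filters. Stability is required in every semi-inner product space, with a bound that accounts for an offset in the constraints. We assume no homotopy, well-posedness, stability of $G$, or sign structure of the multipliers. The exact condition is that the frequency-domain inequality be solvable on \emph{each} circle of radius at least $\rho$. A multiplier that works on one circle need not work on another.

The condition also has a time-domain form. A hard IQC that holds up to time $T$ holds up to time $T-j$, so delayed copies of it carry no new information. Appending them nevertheless makes the storage-function LMI necessary and sufficient. For strictly feasible constraints, the same device certifies every strict quadratic performance bound that is valid in all dimensions (Theorem~\ref{thm:lossless}).

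Section~\ref{sec:special} answers the question of~\cite{CL} for the discrete-time tests. The one-circle test of~\cite{BLPR} is necessary for causal operators under regularity assumptions (Theorem~\ref{thm:causal}). The LMI without delayed copies is not necessary, even for one constraint (Proposition~\ref{prop:sharp}). Section~\ref{sec:rates} obtains exact worst-case rates, including those of explicit LTI first-order methods on Hilbert spaces.

\paragraph{Related work.}
Converse results are classical for constraints imposed on the infinite horizon or along a sequence of horizons. These include the S-procedure of Megretski and Treil~\cite{MT} and Yakubovich's quadratic criterion, which assumes minimal stability~\cite{Yak}. There are also converse theorems for structured norm bounds~\cite{Shamma}, for a single multiplier~\cite{KK}, and for pairs of static sectors~\cite{CL2}. Our necessity arguments superpose sinusoids, as is customary in this literature. The main new step is sufficiency without a homotopy or minimal stability. Nonnegative storage functions have previously been obtained by refactoring a multiplier with sign-definite diagonal blocks~\cite{Seiler} or by adding a terminal cost~\cite{SV}.

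For one constraint, our condition is the strict discrete-time form of a frequency inequality on the whole right half-plane. Willems proposed that inequality as a test for a sign-definite Riccati solution~\cite{W71} and later showed that it is not sufficient~\cite{W74}. Theorem~\ref{thm:main} shows that it characterizes robust stability instead. The role of the delayed copies resembles that of the multiplying factor in the positivity theorems of Quillen~\cite{Quillen} and Catlin and D'Angelo~\cite{CD}.

Kharitenko and Scherer~\cite{KS} proved that the Zames--Falb stability test is exact when the dimension is unrestricted. It is not exact in dimension one~\cite{Kh}. Performance estimation gives exact bounds for algorithms on a fixed horizon~\cite{THG}, and Pokutta and Stellato~\cite{PS} determined the exact asymptotic rate of Nesterov's method. Corollary~\ref{cor:alg} covers asymptotic rates for all explicit LTI methods with any finite number of oracles of the two types considered there.

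\section{Main result}\label{sec:main}

\paragraph{Signals.}
Let $\X$ be a real semi-inner product space and write $|\cdot|$ for the induced semi-norm on $\X^n$. Real matrices act on $\X^n$ by forming linear combinations of components. A signal is any sequence $\xi[k]\in\X^n$ with $\xi[k]=0$ for $k<0$. Fix $\rho>0$ and put
\[
\ip{x}{y}_{\rho,T}=\sum_{k=0}^T\rho^{-2k}\ip{x[k]}{y[k]},\qquad \norm{x}_{\rho,T}^2=\ip{x}{x}_{\rho,T}.
\]
The sum is zero if $T<0$. We write $x\in\ell_2^\rho$ if $\sup_T\norm{x}_{\rho,T}<\infty$.

\paragraph{The linear part.}
Let $\F$ be the set of real proper rational matrices with all poles in $|z|<\rho$. They act on signals by causal convolution. The linear part of the problem is a matrix $R\in\F$ with $n$ columns, and $R\xi$ plays the role of the disturbance.

For the loop~\eqref{loop}, take a left coprime factorization $G=D_G^{-1}N_G$ over $\F$ and set $\xi=(e_2,y_2)$ and $R=[\,D_G\;\;{-N_G}\,]$. Then $R\xi=D_Gu_2+N_Gu_1$. Conversely, by the B\'ezout identity, every $\xi$ is consistent with the linear equations in~\eqref{loop} for some $u$ with $\norm{u}_{\rho,T}\le c\norm{R\xi}_{\rho,T}$. Bounding $\xi$ in terms of $u$ is therefore the same as bounding it in terms of $R\xi$.

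\paragraph{Hard constraints.}
For $i=1,\dots,m$, let $\Psi_i\in\F$ and let $M_i$ be a real symmetric matrix. Define
\[
S_i(\xi,T)=\ip{\Psi_i\xi}{M_i\Psi_i\xi}_{\rho,T},\qquad \Pi_i(z)=\Psi_i(z)^*M_i\Psi_i(z),
\]
where $*$ is the conjugate transpose. For $\beta\ge0$, we call $(\xi,T)$ \emph{\textbf{$\beta$-admissible}} if
\[
S_i(\xi,T')\ge-\beta\qquad\text{for all $i$ and all $T'\le T$.}
\]
The offset $\beta$ represents energy initially stored in $\Phi$. The constraints are \emph{\textbf{strictly feasible}} if some $\R^n$-valued $\xi_0\in\ell_2^\rho$ has $\inf_{T\ge0}S_i(\xi_0,T)>0$ for every $i$.

We call a radius $r\in[\rho,\infty]$ \emph{\textbf{certified}} if there is $\lambda\in\R_+^m$ such that $\Pi_\lambda=\sum_i\lambda_i\Pi_i$ satisfies
\begin{equation}\label{fdi}
c^*\Pi_\lambda(z)c<0\qquad\text{whenever }|z|=r,\quad 0\ne c\in\C^n,\quad R(z)c=0.
\end{equation}
The circle of radius $\infty$ is the single point $z=\infty$.

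\begin{fthm}[Main result]\label{thm:main}
Let $\rho>0$ and $m\ge1$, let $R,\Psi_1,\dots,\Psi_m\in\F$, and let $M_1,\dots,M_m$ be symmetric. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item\label{i} Every radius $r\in[\rho,\infty]$ is certified.
\item\label{ii} There are $\gamma>0$, an integer $N\ge0$ and $\nu_{ij}\ge0$ such that, for all $\R^n$-valued $\xi$ and all $T$,
\begin{equation}\label{cert}
\norm{\xi}_{\rho,T}^2+\sum_{i=1}^m\sum_{j=0}^N\nu_{ij}S_i(\xi,T-j)\le\gamma^2\norm{R\xi}_{\rho,T}^2 .
\end{equation}
\item\label{iii} There is $\gamma>0$ such that, for every $\X$, every $\beta\ge0$ and every $\beta$-admissible $(\xi,T)$,
\begin{equation}\label{stab}
\norm{\xi}_{\rho,T}^2\le\gamma^2\bigl(\norm{R\xi}_{\rho,T}^2+\beta\bigr).
\end{equation}
\item\label{iv} Statement~\ref{iii} holds for the single space $\X=\R^{2m}$.
\end{enumerate}
If the constraints are strictly feasible, the equivalence also holds with \ref{iii} and \ref{iv} restricted to $\beta=0$.
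\end{fthm}

\begin{proof}
The proof is given in Appendix~\ref{app:main}.
\end{proof}

\begin{rem}[LMI form]\label{rem:lmi}
Let $(A,B,C,D)$ be a controllable realization of the filter that maps $\xi$ to $(\xi,R\xi,(z^{-j}\Psi_i\xi)_{i,j})$. Put $M=\diag(I,-\gamma^2I,(\nu_{ij}\rho^{2j}M_i)_{i,j})$. Then~\eqref{cert} holds if and only if some $P\succeq0$ satisfies
\[
[A\;\;B]^{\mathsf T}P[A\;\;B]-\rho^2\diag(P,0)+[C\;\;D]^{\mathsf T}M[C\;\;D]\preceq0 .
\]
One direction follows by summation. For the other, scale to $\rho=1$ and take the infimum of the slack in~\eqref{cert} over all inputs that reach a given state from rest. This is the required supply, and it is a nonnegative quadratic storage function. The case $N=0$ is the usual hard-IQC test.
\end{rem}

Delayed copies give exact performance bounds as well. Let $S_0$ be defined like $S_i$ from a further pair $(\Psi_0,M_0)$.

\begin{thm}[Lossless S-procedure for hard IQCs]\label{thm:lossless}
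If the constraints are strictly feasible, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item There is $\epsilon>0$ such that $S_0(\xi,T)\le-\epsilon\norm{\xi}_{\rho,T}^2$ for every $\X$ and every $0$-admissible $(\xi,T)$.
\item There are $\epsilon>0$, $N\ge0$ and $\nu_{ij}\ge0$ such that, for all $\R^n$-valued $\xi$ and all $T$,
\[
S_0(\xi,T)+\sum_{i=1}^m\sum_{j=0}^N\nu_{ij}S_i(\xi,T-j)\le-\epsilon\norm{\xi}_{\rho,T}^2 .
\]
\end{enumerate}
\end{thm}

\begin{proof}
The proof is given in Appendix~\ref{app:lossless}.
\end{proof}

For example, take $S_0=\norm{H\xi}_{\rho,T}^2-\gamma^2\norm{R\xi}_{\rho,T}^2$ with $H\in\F$. If the system is stable in the sense of Theorem~\ref{thm:main}, then (a) holds for every $\gamma$ above the dimension-free worst-case gain. The LMI bounds therefore converge to that gain as $N\to\infty$. The same applies to the energy-to-peak gain, because $\rho^{-2T}|y[T]|^2=\norm{y}_{\rho,T}^2-\rho^2\norm{z^{-1}y}_{\rho,T}^2$.

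\section{Specializing the main result}\label{sec:special}

In this section we write $\xi=(v,w)$, where $v$ and $w$ are the input and output of $\Phi$.

\subsection{Recovering classical results}

If $m=1$, we may take $\lambda=1$ on every circle, so~\ref{i} is one inequality on the region $|z|\ge\rho$. Let $G$ be scalar. For the constraint $\norm{w}_{\rho,T}\le\norm{v}_{\rho,T}$, condition~\ref{i} says that $G$ has no poles and $|G|<1$ in that region. This is the small-gain condition. For the sector $\ip{Lv-w}{w-\mu v}_{\rho,T}\ge0$, it says that $D_G-\kappa N_G$ has no zeros in the region for any $\kappa$ in the complex disk with diameter $[\mu,L]$. This is the circle criterion, including its encirclement count.

\begin{rem}
Time invariance matters for necessity, although the $\ell_2$ corollary of~\cite{CL} is stated for general causal linear $G$. Let $(Ge)[1]=10e[0]$ and $(Ge)[k]=0$ otherwise. For every causal $\Phi$ of gain at most one, the loop has $\norm{y_1}\le10(|u_1[0]|+|u_2[0]|)$. It is thus uniformly stable, although $G$ has gain $10$.
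\end{rem}

\subsection{Necessity for causal operators}

Theorem~\ref{thm:main} treats $\Phi$ as a relation and may enlarge the signal space. A failure on the innermost circle can be realized by an operator with $\X=\R$.

\begin{thm}\label{thm:causal}
Let $G\in\F$ be strictly proper, let $R=[\,I\;\;{-G}\,]$ and let $\X=\R$. Assume:
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} There are $\Phi_0\in\F$ and $\epsilon>0$ with $S_i((v,\Phi_0v),T)\ge\epsilon\norm{v}_{\rho,T}^2$ for all $i$, $v$ and $T$.
\item\label{A2} For some $\lambda\ge0$, the $(w,w)$ block of $\Pi_\lambda$ is negative definite on $|z|=\rho$.
\end{enumerate}
If the radius $\rho$ is not certified, there is a causal, possibly nonlinear and time-varying operator $\Phi$ with the following properties. It has finite $\ell_2^\rho$ gain, and each output sample depends continuously on the input. It satisfies $S_i((v,\Phi v),T)\ge0$ for all $i$, $v$ and $T$. For some $u\in\ell_2^\rho$, the loop~\eqref{loop} has $y_2\notin\ell_2^\rho$.
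\end{thm}

The proof is in Appendix~\ref{app:causal}. Suppose in addition that, on $|z|=\rho$, every $\Pi_i$ has a positive semidefinite $(v,v)$ block and a negative semidefinite $(w,w)$ block. If a bounded causal $\Phi$ satisfies the constraints, then $\tau\Phi$ satisfies their infinite-horizon versions for all $\tau\in[0,1]$, by concavity in $\tau$. The IQC theorem~\cite{MR,BLPR} then gives a finite closed-loop $\ell_2^\rho$ gain whenever $\rho$ is certified. In this setting the one-circle test is thus necessary and sufficient, and no uniformity over $\Phi$ has to be assumed.

Assumption~\ref{A1} cannot simply be omitted. Take $\rho=1$ and the constraints $\norm{w}_{1,T}\le\norm{v}_{1,T}$ and $\ip{v}{z^{-1}w}_{1,T}\ge0$. The second forces a causal $\Phi$ to vanish, since $v[k]$ can be chosen after $w[k-1]$. So $G=2z^{-1}$ is robustly stable, although~\eqref{fdi} fails for every $\lambda$ at $r=1$.

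\subsection{Limits to simplifying the conditions}

The next result shows that the delays, the dimension $2m$ and the search over radii in Theorem~\ref{thm:main} each reflect a real obstruction. It is proved in Appendix~\ref{app:sharp}.

\begin{prop}\label{prop:sharp}
Let $\rho=1$.
\begin{enumerate}[label=(\alph*)]
\item Let $G=z^{-1}$ and $p\ge2$, and impose the single constraint
\[
S_1=\kappa^2\norm{v}_{1,T}^2-\norm{z^{-p}w}_{1,T}^2-\norm{(1-z^{-1})^pw}_{1,T}^2,\qquad\kappa>0.
\]
Statement~\ref{iii} holds for $\kappa\le2^{-p}$. However, \eqref{cert} with $N=0$ requires $\kappa<\binom{2p-3}{p-1}^{-1}=O(\sqrt p\,4^{-p})$.
\item For every $m\ge1$ there is a problem with $m$ constraints for which a bound~\eqref{stab} holds with $\X=\R^{2m-1}$, but none holds with $\X=\R^{2m}$.
\item Deciding~\ref{iii} is coNP-hard. This holds even if $G=z^{-1}I$, $\Psi_i=I$ and the $M_i$ are diagonal integer matrices, in which case testing any one radius is a linear program.
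\end{enumerate}
\end{prop}

Part (a) exploits the gap, familiar from the corona problem, between a pointwise lower bound on an analytic vector function and the norm of its best analytic left inverse.

\section{Exact rate results}\label{sec:rates}

The certified radii form an open subset of $[\rho,\infty]$. The largest radius outside this set is the worst-case exponential rate. Both results of this section are proved in Appendix~\ref{app:rates}.

\begin{cor}[Exact rate under hard IQCs]\label{cor:rate}
Suppose $\infty$ is certified and some radius is not. Let $r_\star$ be the largest uncertified radius. For each $r>r_\star$ there is $\gamma$ such that, in every $\X$, every $\beta$-admissible $(\xi,T)$ satisfies
\[
|\xi[T]|^2\le\gamma^2r^{2T}\bigl(\norm{R\xi}_{r,T}^2+\beta\bigr).
\]
Conversely, for $\X=\R^{2m}$ there is a signal $\xi$ such that $R\xi$ has finite support, all $S_i(\xi,T)$ are bounded below, and $|\xi[k]|=r_\star^k$ for all large $k$.
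\end{cor}

For algorithms one wants the worst case over actual functions. Consider the following method on a real Hilbert space $\X$, written in coordinates centered at a fixed point:
\begin{equation}\label{alg}
x[k+1]=Ax[k]+Bw[k],\quad v[k]=Cx[k]+Dw[k],\quad w_j[k]=\phi_j(v_j[k])\quad(j=1,\dots,p).
\end{equation}
The method is explicit, meaning that $D$ is strictly lower triangular. Each oracle $\phi_j:\X\to\X$ satisfies $\phi_j(0)=0$ and is of one of two prescribed types, with finite parameters $\mu_j<L_j$.
\begin{itemize}
\item \emph{Gradient type:} $\phi_j-\mu_jI$ is the gradient of a convex function and is $(L_j-\mu_j)$-Lipschitz. Its multipliers at radius $r$ are the finite sums $h(z)=h_0-\sum_{l\ne0}h_lz^{-l}$ with $h_l\ge0$, $\sum_{l\ne0}h_l\le h_0$ and $\sum_{l\ne0}h_lr^{-2l}\le h_0$.
\item \emph{Sector type:} all increments satisfy $\ip{L_j\Delta v-\Delta\phi_j}{\Delta\phi_j-\mu_j\Delta v}\ge0$. Its multipliers are the finite sums $h(z)=h_0+\sum_{l\ge1}h_l|1-z^{-l}|^2$ with $h_l\ge0$ for $l\ge0$.
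\end{itemize}
Proximal maps are of the first type. Resolvents, cocoercive maps and Lipschitz maps are of the second. The first multiplier class is the weighted Zames--Falb class of~\cite{Freeman,MSE}.

Put $a_j=L_jv_j-w_j$ and $b_j=w_j-\mu_jv_j$. We say the \emph{Zames--Falb test succeeds at $r$} if there are multipliers $h^{(j)}$ such that
\begin{equation}\label{zf}
\sum_j\re\bigl(\bar b_j\,h^{(j)}(z)\,a_j\bigr)<0
\end{equation}
for all $|z|=r$ and all nonzero complex $(x,w)$ with $zx=Ax+Bw$, where $v=Cx+Dw$.

\begin{cor}[Exact rate of a first-order method]\label{cor:alg}
Let $\rho_\star$ be the supremum of the radii $r>0$ at which the Zames--Falb test fails, or $0$ if there are none. Then $\rho_\star<\infty$ and the following hold.
\begin{enumerate}[label=(\alph*)]
\item For each $\rho>\rho_\star$ there is $c$ such that $|x[k]|\le c\rho^k|x[0]|$ for all Hilbert spaces, all oracles of the prescribed types, all $x[0]$ and all $k\ge0$.
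\item If $\rho_\star>0$, there are a separable Hilbert space, oracles of the prescribed types and $x[0]\ne0$ such that $|x[k]|=\rho_\star^k|x[0]|$ for all $k\ge0$.
\end{enumerate}
\end{cor}

\section{Conclusion}

For rational discrete-time systems, dimension-free stability under hard IQCs with offsets is decided by one multiplier problem per radius. It is equivalently decided by a storage-function LMI with delayed copies of the constraints. When the radius $\infty$ is certified, the largest radius without a multiplier is the worst-case rate. We have not treated continuous time or determined how many delays are needed, and the extremal instance in Corollary~\ref{cor:alg} may be infinite-dimensional.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Normalization.}
Replacing $\xi[k]$ by $\rho^{-k}\xi[k]$ and every filter $H(z)$ by $H(\rho z)$ reduces the problem to $\rho=1$. We then drop $\rho$ from the notation.

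Next, choose a real scalar polynomial $q$ in $z^{-1}$, with no zeros in $1\le|z|\le\infty$, that clears all denominators. Substitute $\xi=q\xi'$. Since $q$ and $1/q$ are causal and stable, $\norm{\xi}_T$ and $\norm{\xi'}_T$ are equivalent uniformly in $T$ and $\X$. The certified radii do not change. We may therefore assume that every filter has the form $H(z)=\sum_{l=0}^dH[l]z^{-l}$ with $d\ge1$. Write $\sigma_i[k]$ for the $k$th summand of $S_i$.

The set $E_r=\{(z,c):|z|=r,\ |c|=1,\ R(z)c=0\}$ is compact. By compactness of the circle and the unit sphere, \eqref{fdi} implies, after scaling $\lambda$ down, that
\begin{equation}\label{finsler}
R(z)^*R(z)-\Pi_\lambda(z)\succ0\qquad\text{for }|z|=r .
\end{equation}
Conversely, \eqref{finsler} implies~\eqref{fdi}. Condition~\eqref{finsler} persists under small changes of $\lambda$ and of $1/r$. In particular, the certified radii form an open set.

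\paragraph{Sufficiency:} \ref{i}$\implies$\ref{ii}.
We use a weight that is constant far from the terminal time and decays faster and faster as that time approaches. Locally it looks like $r^{-k}$, where $r$ moves slowly from $1$ to $\infty$. At each time we use the multiplier for the current $r$. Below, $C$ denotes constants that do not depend on $N$, $\ell$, $T$ or the signals.

\emph{Step 1: a path of multipliers.}
Put $t=1/r\in[0,1]$. Each $t$ has a neighborhood on which one entrywise positive $\lambda$ satisfies~\eqref{finsler}. Take a finite subcover and a subordinate Lipschitz partition of unity, one member of which equals $1$ near $t=1$. Since~\eqref{finsler} is convex in $\lambda$, we obtain $\epsilon,\delta>0$ and a Lipschitz map $\lambda:[0,1]\to(0,\infty)^m$, constant on $[1-\delta,1]$, such that
\begin{equation}\label{path}
R(z)^*R(z)-\Pi_{\lambda(t)}(z)\succeq3\epsilon I\qquad\text{for }|z|=1/t,\quad t\in[0,1].
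\end{equation}

\emph{Step 2: slowly varying radii.}
This step freezes coefficients, as in the proof of G\aa rding's inequality. Let $H_t=\sum_lt^lH[l]z^{-l}$. For a sequence $\tau:\Z\to[0,1]$ and a finitely supported $\eta:\Z\to\R^n$, define
\[
Q_\tau(\eta)=\sum_{k\in\Z}\Bigl(|(R_{\tau_k}\eta)[k]|^2-\sum_i\lambda_i(\tau_k)\ip{(\Psi_{i,\tau_k}\eta)[k]}{M_i(\Psi_{i,\tau_k}\eta)[k]}\Bigr).
\]
If $\tau$ is constant, Parseval's identity and~\eqref{path} give $Q_\tau(\eta)\ge3\epsilon\norm{\eta}^2$. In general,
\[
Q_\tau(\eta)=\sum_{|k-k'|\le d}\eta[k]^{\mathsf T}A_{kk'}\eta[k'],
\]
where the matrices $A_{kk'}$ are uniformly bounded and uniformly Lipschitz in $(\tau_k,\dots,\tau_{k+d})$.

Suppose $|\tau_{k+1}-\tau_k|\le1/N$ for all $k$. Let $J$ be a set of $\ell>d$ consecutive integers, and let $\eta_J$ equal $\eta$ on $J$ and zero elsewhere. Comparing with a constant $\tau$ gives
\[
Q_\tau(\eta_J)\ge(3\epsilon-C\ell/N)\norm{\eta_J}^2 .
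\]
A pair $k,k'$ with $|k-k'|\le d$ lies in exactly $\ell-|k-k'|$ such sets. Hence $\frac1\ell\sum_J\norm{\eta_J}^2=\norm{\eta}^2$, and $\frac1\ell\sum_JQ_\tau(\eta_J)$ differs from $Q_\tau(\eta)$ by at most $C\norm{\eta}^2/\ell$. Fix $\ell$ large. Then, for all sufficiently large $N$,
\begin{equation}\label{garding}
Q_\tau(\eta)\ge(3\epsilon-C\ell/N-C/\ell)\norm{\eta}^2\ge2\epsilon\norm{\eta}^2 .
\end{equation}

\emph{Step 3: the weight.}
For $j\in\Z$, let
\[
t_j=\min\{1,\max\{0,j/N\}\},\qquad W_j=\prod_{l>j}t_l .
\]
The sequence $W_j$ is nondecreasing. It satisfies $W_j=0$ for $j<0$, $W_0>0$, and $W_j=1$ for $j\ge N$. Given $\xi$ and $T$, put $\tau_k=t_{T-k}$ and $\eta[k]=W_{T-k}\xi[k]$. With $j=T-k$ and $0\le l\le d$,
\[
W_j\,\xi[k-l]=t_{j+1}\cdots t_{j+l}\;\eta[k-l],\qquad |t_{j+1}\cdots t_{j+l}-t_j^l|\le d^2/N .
\]
For each of our filters $H$, the sequences $W_{T-k}(H\xi)[k]$ and $(H_{\tau_k}\eta)[k]$ therefore differ by at most $C\norm{\eta}/N$ in $\ell_2(\Z)$. For large $N$, \eqref{garding} now yields
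\[
\sum_{k=0}^TW_{T-k}^2\Bigl(|(R\xi)[k]|^2-\sum_i\lambda_i(t_{T-k})\sigma_i[k]\Bigr)\ge\epsilon\norm{\eta}^2\ge\epsilon W_0^2\norm{\xi}_T^2 .
\]
Set $\Lambda_{ij}=\lambda_i(t_j)W_j^2$. Since $W_j\le1$, we conclude that
\begin{equation}\label{taper}
\epsilon W_0^2\norm{\xi}_T^2+\sum_i\sum_{k=0}^T\Lambda_{i,T-k}\,\sigma_i[k]\le\norm{R\xi}_T^2 .
\end{equation}

\emph{Step 4: summation by parts.}
For $1\le j\le N$ we have
\[
\Lambda_{i,j-1}/\Lambda_{ij}=t_j^2\,\lambda_i(t_{j-1})/\lambda_i(t_j).
\]
If $t_{j-1}\ge1-\delta$, this ratio is $t_j^2\le1$. Otherwise it is at most $(1-\delta+1/N)^2(1+C/N)$, which is less than $1$ for large $N$. Thus $\nu_{ij}=\Lambda_{ij}-\Lambda_{i,j-1}$ is nonnegative, and it vanishes unless $0\le j\le N$. Moreover,
\[
\sum_{k=0}^T\Lambda_{i,T-k}\,\sigma_i[k]=\sum_{j=0}^N\nu_{ij}S_i(\xi,T-j).
\]
Dividing~\eqref{taper} by $\epsilon W_0^2$ gives~\eqref{cert}.

\paragraph{Stability:} \ref{ii}$\implies$\ref{iii}$\implies$\ref{iv}.
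For fixed $T$, \eqref{cert} says that a real quadratic form in $\xi[0],\dots,\xi[T]$ is a sum of squares of linear forms. It therefore holds in every $\X$. For $\beta$-admissible $(\xi,T)$ it gives
\[
\norm{\xi}_T^2\le\gamma^2\norm{R\xi}_T^2+\beta\sum_{i,j}\nu_{ij}.
\]
This proves~\ref{iii} after enlarging $\gamma$, and~\ref{iv} is a special case.

\paragraph{Necessity:} \ref{iv}$\implies$\ref{i}.
We use a standard separation argument.

\begin{lem}\label{lem:alt}
If $r$ is not certified, there are $z_1,\dots,z_m$ with $|z_l|=r$ and $c_1,\dots,c_m\in\C^n$ such that
\[
R(z_l)c_l=0,\qquad\sum_l|c_l|^2=1,\qquad\sum_lc_l^*\Pi_i(z_l)c_l\ge0\quad\text{for all }i .
\]
\end{lem}

\begin{proof}
The set $E_r$ is nonempty, since otherwise~\eqref{fdi} is vacuous. Let $K\subset\R^m$ be the convex hull of the compact set $\{(c^*\Pi_i(z)c)_i:(z,c)\in E_r\}$. If $K$ missed $\R_+^m$, strict separation would give a $\lambda\ge0$ satisfying~\eqref{fdi}. So $K$ meets $\R_+^m$.

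Moving in the direction $(1,\dots,1)$, we find a boundary point of $K$ in $\R^m_+$. By Carath\'eodory's theorem in a supporting hyperplane, it is a convex combination of at most $m$ generating points. Absorb the square roots of the weights into the vectors $c_l$.
\end{proof}

Identify $\X=\R^{2m}$ with $\C^m$ under the real part of the usual inner product. An element of $\X^n$ is then a list of $m$ vectors in $\C^n$. If $r=\infty$ is not certified, take $\xi[0]=(c_l)_l$. This violates~\eqref{stab} with $T=0$ and $\beta=0$. If a finite $r$ is not certified, take
\begin{equation}\label{spiral}
\xi[k]=(z_l^kc_l)_{l=1}^m\qquad(k\ge0).
\end{equation}
For $k\ge d$ we have $(R\xi)[k]=0$ and $\sigma_i[k]=r^{2k}\sum_lc_l^*\Pi_i(z_l)c_l\ge0$. One offset $\beta$ therefore works for all $T$, and the right side of~\eqref{stab} stays bounded. The left side is unbounded, because $|\xi[k]|=r^k\ge1$. This contradicts~\ref{iv}.

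\paragraph{Removing the offset.}
Assume strict feasibility. Truncating $\xi_0$ at a late time changes $S_i(\xi_0,T)$ by an amount that is small uniformly in $T$. After scaling, we may thus assume that $\xi_0$ has finite support and that $S_i(\xi_0,T)\ge1$ for all $T\ge0$.

Choose $\Delta$ so that $\xi_0$ and all its filtered versions vanish from time $\Delta$ on. Let $e\in\X$ have $|e|=1$; if there is no such $e$, all our quadratic sums vanish. Given a $\beta$-admissible $(\xi,T)$, put $\tilde\xi=\sqrt\beta\,\xi_0e+z^{-\Delta}\xi$. Each quadratic sum $S$ under consideration, including the squared norms, satisfies
\begin{equation}\label{prefix}
S(\tilde\xi,T+\Delta)=\beta S(\xi_0,\Delta)+S(\xi,T).
\end{equation}
The pair $(\tilde\xi,T+\Delta)$ is $0$-admissible. Applying the zero-offset bound to it gives $\norm{\xi}_T^2\le\gamma^2\norm{R\xi}_T^2+C\beta$ in the same space $\X$. \qed

\section{Proof of Theorem~\ref{thm:lossless}}\label{app:lossless}

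The implication (b)$\implies$(a) follows in the same way as \ref{ii}$\implies$\ref{iii}.

Assume (a), and normalize as in Appendix~\ref{app:main}, including $\Psi_0$ among the filters. By~\eqref{prefix}, there is $C\ge0$ such that every $\beta$-admissible pair satisfies
\begin{equation}\label{penalty}
S_0(\xi,T)+\epsilon\norm{\xi}_T^2\le C\beta .
\end{equation}
Let $K$ be the set of nonnegative arrays $(\nu_{ij})_{1\le i\le m,\,j\ge0}$ with sum at most $C$. It is convex and compact in the product topology. For any $\X$, $\xi$ and $T$, define
\[
f_{\xi,T}(\nu)=S_0(\xi,T)+\epsilon\norm{\xi}_T^2+\sum_{i,j}\nu_{ij}S_i(\xi,T-j).
\]
This affine function involves finitely many coordinates of $\nu$, so it is continuous. The minimum of its last term over $K$ is $-C\beta$, where $\beta$ is the least offset for which $(\xi,T)$ is admissible. Hence $\min_Kf_{\xi,T}\le0$ by~\eqref{penalty}.

The family of all functions $f_{\xi,T}$ is convex. To form a convex combination, delay the signals so that their horizons agree, multiply them by the square roots of the weights, and take their orthogonal direct sum. By the minimax theorem, any finitely many of these functions are simultaneously nonpositive at some point of $K$. By compactness, one $\nu\in K$ works for all of them.

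Finally, $|S_i(\xi,T-j)|\le C'\norm{\xi}_T^2$ for a fixed $C'$. Choose $N$ with $C'\sum_i\sum_{j>N}\nu_{ij}\le\epsilon/2$. Discarding the terms with $j>N$ gives (b) with $\epsilon/2$. \qed

\section{Proof of Theorem~\ref{thm:causal}}\label{app:causal}

Scale so that $\rho=1$.

\paragraph{A real trajectory of infinite energy.}
Work first with polynomial filters, as in Appendix~\ref{app:main}, and apply Lemma~\ref{lem:alt} at $r=1$. Build a signal from consecutive rounds $j=1,2,\dots$. Round $j$ consists of the $2m$ bursts
\[
2^{-j/2}\re(z_l^kc_l)\quad\text{and}\quad2^{-j/2}\im(z_l^kc_l),\qquad0\le k<2^j,\quad l=1,\dots,m,
\]
each followed by $d$ zeros.

Each round has energy $1$. A filtered burst agrees with its steady-state response for $d\le k<2^j$, and its at most $2d$ other nonzero samples have size $O(2^{-j/2})$. Round $j$ therefore adds $O(2^{-j})$ to the energy of the output of $R$, and it adds at least $-O(2^{-j})$ to each $S_i$. Any part of a round changes $S_i$ by $O(1)$. Multiplying by $q$ to return to the rational filters, we obtain a bounded real signal $\zeta=(\hat v,\hat w)$ with
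\[
\zeta\notin\ell_2,\qquad R\zeta\in\ell_2,\qquad S_i(\zeta,T)\ge-C\quad\text{for all }i,T.
\]

Let $P_\tau$ set all samples at times $k\ge\tau$ to zero. Our filters have exponentially decaying impulse responses. Hence the part of a filtered version of $P_\tau\zeta$ at times $k\ge\tau$ has $\ell_1$ norm bounded uniformly in $\tau$. In particular, $S_i(P_\tau\zeta,T)\ge-C$ for all $\tau$ and $T$.

By~\ref{A2}, $\Pi_\lambda\preceq\diag(CI,-\epsilon'I)$ on the unit circle for some $\epsilon'>0$. Parseval's identity applied to $P_\tau\zeta$ gives
\begin{equation}\label{wv}
\norm{P_\tau\hat w}\le C(1+\norm{P_\tau\hat v}).
\end{equation}
It follows that $\hat v\notin\ell_2$.

\paragraph{The operator.}
The operator follows this trajectory after a large initial pulse, and reverts to $\Phi_0$ if its input deviates. Let $\mathbf e$ be a unit vector at time $0$ and zero afterwards. For a large $K$, put $v^\circ=\hat v+K\mathbf e$. Let $s=\hat w-\Phi_0\hat v$, which is a bounded signal. Define
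\[
\alpha_k=\sum_{j=0}^k2^{k-j}|v[j]-v^\circ[j]|,\qquad\theta_k=\max\{0,1-\alpha_k\},\qquad(\Phi v)[k]=(\Phi_0v)[k]+\theta_ks[k].
\]
This operator is causal, and each output sample is continuous in $v$.

\paragraph{The constraints.}
Fix $v$ and $T$. The constants $C$ in this paragraph do not depend on $v$, $T$ or $K$. Since $\alpha_{k+1}\ge2\alpha_k$, the times $k\in[0,T]$ with $\theta_k>0$ form an interval $0\le k<\tau$. If $\tau=0$, then $\Phi v=\Phi_0v$ and~\ref{A1} applies. Otherwise $\alpha_{\tau-1}<1$, so
\[
\sum_{k<\tau}(1-\theta_k)\le2,\qquad\sum_{k<\tau}|v[k]-v^\circ[k]|\le1 .
\]
Write $P=P_\tau$ and $g=v-P\hat v$. Then $\norm{Pg}_{\ell_1}\le K+1$ and $\norm{g}_T\ge K-1$. On $[0,T]$ we have
\[
(v,\Phi v)=P\zeta+f,\qquad f=(g,\Phi_0g+h),\qquad h=(I-P)\Phi_0P\hat v-P(1-\theta)s,
\]
and $\norm{h}_{\ell_1}\le C$. By~\ref{A1},
\[
S_i(f,T)\ge\epsilon\norm{g}_T^2-C(1+\norm{g}_T).
\]
The signal $\Psi_iP\zeta$ is bounded before time $\tau$ and has bounded $\ell_2$ norm from time $\tau$ on. Hence
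\[
|\ip{\Psi_iP\zeta}{M_i\Psi_if}_T|\le C\bigl(\norm{Pf}_{\ell_1}+\norm{f}_T\bigr)\le C(1+\norm{g}_T).
\]
Together with $S_i(P\zeta,T)\ge-C$, these estimates give
\[
S_i((v,\Phi v),T)\ge\epsilon\norm{g}_T^2-C(1+\norm{g}_T).
\]
This is nonnegative for large $K$, because $\norm{g}_T\ge K-1$.

\paragraph{Gain and instability.}
Fix such a $K$ with $K\ge|\hat v[0]|+2$. If $\tau\ge1$, then $|v[0]|\ge1$, and~\eqref{wv} gives
\[
\norm{\theta s}_T\le C(1+\norm{P\hat v})\le C(K+2+\norm{v}_T)\le C(K+3)\norm{v}_T .
\]
So $\Phi$ has finite gain.

Finally, $\Phi v^\circ=\hat w+K\Phi_0\mathbf e$. Take $u_1=0$ and
\[
u_2=v^\circ-G\Phi v^\circ=R\zeta+K(I-G\Phi_0)\mathbf e\in\ell_2 .
\]
Since $G$ is strictly proper, the loop has a unique solution, and it has $e_2=v^\circ\notin\ell_2$. As $e_2=u_2+Gy_2$ and $G$ is stable, $y_2\notin\ell_2$. \qed

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

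\paragraph{Part (a).}
Put $\zeta=z^{-1}$, so that $|\zeta|\le1$. On the kernel $v=\zeta w$, the form in~\eqref{fdi} with $\lambda=1$ is
\[
(\kappa^2|\zeta|^2-|\zeta|^{2p}-|1-\zeta|^{2p})|w|^2\le(\kappa^2-2\cdot4^{-p})|w|^2 .
\]
Here we used $|\zeta|+|1-\zeta|\ge1$ and convexity. So~\ref{i} holds for $\kappa\le2^{-p}$.

Now let $w[k]=\binom{p-1+k}{p-1}$, which is the impulse response of $(1-z^{-1})^{-p}$. Let $v=z^{-1}w$ and $T=p-1$. Then $R\xi=0$ and $S_1(\xi,T)\ge\kappa^2\binom{2p-3}{p-1}^2-1$. Inequality~\eqref{cert} with $N=0$ forces $S_1(\xi,T)<0$, which gives the claim.

\paragraph{Part (b).}
Let $\theta_1,\dots,\theta_m,\pi$ be rationally independent. Write a sample as $x=(x_1,\dots,x_m)$, where each $x_j\in\X^2$ is viewed as a vector in the complexification of $\X$. Put $(Ux)_j=e^{\mathrm i\theta_j}x_j$ and $R=I-2Uz^{-1}$. Use the static forms $\sigma_j(x)=|x_j|^2-|x_{j+1}|^2$, with indices modulo $m$, and add to $\sigma_1$ the form
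\[
\omega(x)=\Bigl|\sum_j\re x_j\Bigr|^2-\frac12\sum_j|x_j|^2 .
\]
List the vectors $x_j,\bar x_j$ as $f_1,\dots,f_{2m}$, with corresponding frequencies $\varphi_a=\pm\theta_j$. In terms of the Hermitian inner product,
\begin{equation}\label{trig}
\omega(U^kx)=\frac14\sum_{a\ne b}e^{\mathrm ik(\varphi_a-\varphi_b)}\ip{f_a}{f_b}.
\end{equation}
All these frequencies are nonzero modulo $2\pi$. The only terms that share a frequency have the equal coefficients $\ip{f_a}{f_b}$ and $\ip{\bar f_b}{\bar f_a}$.

If $\X=\R^{2m}$, we can make the $f_a$ orthonormal. All constraint forms then vanish along $(2U)^kx$, so no bound~\eqref{stab} holds.

Suppose no bound held for $\X=\R^{2m-1}$. There would be a sequence of $\beta$-admissible pairs with $\norm{\xi}_T=1$ and $\norm{R\xi}_T^2+\beta\to0$. Shift each terminal time to $0$. Solving the recursion backward shows that the $\ell_2(-\infty,0]$ distance from $\xi$ to $((2U)^k\xi[0])_k$ tends to zero. A subsequence thus converges to $((2U)^kx)_{k\le0}$ for some $x\ne0$, and
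\[
\sum_{k\le T}4^k\sigma_j(U^kx)\ge0\qquad\text{for all }T\le0\text{ and all }j.
\]
Sum over $j$ and divide by $4^T$. The result is a nonnegative trigonometric sum in $T$ whose coefficients are nonzero multiples of those in~\eqref{trig}. It has mean zero, hence mean square zero, so all its coefficients vanish.

The $f_a$ are therefore orthogonal, and $\omega(U^kx)=0$. The constraints now force all $|x_j|$ to be equal. This gives $2m$ nonzero orthogonal vectors in $\C^{2m-1}$, a contradiction.

\paragraph{Part (c).}
We reduce from feasibility of $Ax\ge b$ over $x\in\{0,1\}^p$ with integer data. The encoding is close to Matsui's~\cite{Matsui}.

On $\ker R(z)$ we have $|v_a|^2=s|w_a|^2$, where $s=r^{-2}\in[0,1]$. Diagonal matrices $M_i$ can thus encode any homogeneous linear inequalities in the variables $|w_a|^2\ge0$ whose coefficients are affine in $s$. By Lemma~\ref{lem:alt}, $r$ is uncertified exactly when these inequalities have a nonzero solution.

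Name the variables $x_0$, $x_a$ and $y_{ac}$, for $1\le a,c\le p$, and impose
\begin{gather*}
Ax\ge bx_0,\qquad x_a\le x_0,\qquad y_{aa}=x_a,\qquad x_a+x_c-x_0\le y_{ac}\le\min\{x_a,x_c\},\\
2^{p+1}s\,x_0=x_0+\sum_a2^ax_a,\qquad2^{p+1}s\,x_c=x_c+\sum_a2^ay_{ac}.
\end{gather*}
A binary solution of $Ax\ge b$ gives a solution with $x_0=1$, $y_{ac}=x_ax_c$ and $s\in(0,1)$.

Conversely, a nonzero solution has $x_0>0$, so we may take $x_0=1$. The equalities give
\[
\sum_a2^a(y_{ac}-x_ax_c)=0\qquad\text{for each }c.
\]
Put $\delta_a=x_a(1-x_a)$. The bounds on $y_{ac}$, together with $y_{ac}\ge0$, give $|y_{ac}-x_ax_c|\le\min\{\delta_a,\delta_c\}$. If $c$ were the largest index with $\delta_c>0$, we would obtain $2^c\delta_c\le\sum_{a<c}2^a\delta_c$, which is false. So $x$ is binary. Thus~\ref{i} holds if and only if the binary program is infeasible. \qed

\section{Proofs of Corollaries~\ref{cor:rate} and~\ref{cor:alg}}\label{app:rates}

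\paragraph{Corollary~\ref{cor:rate}.}
For $r\ge\rho$, summation by parts writes each $r$-weighted constraint sum as a convex combination of $\rho$-weighted sums over horizons no longer than its own. So $\beta$-admissibility with weight $\rho$ implies $\beta$-admissibility with weight $r$. For $r>r_\star$, Theorem~\ref{thm:main} with weight $r$ gives the upper bound.

For the lower bound, use~\eqref{spiral} at the radius corresponding to $r_\star$ and undo the normalization. For large $k$ this only multiplies each $c_l$ by a nonzero scalar and restores the factor $\rho^k$. Rescaling gives $|\xi[k]|=r_\star^k$. \qed

\paragraph{Corollary~\ref{cor:alg}.}
We use the following standard facts about real Hilbert spaces~\cite{BC}; see also~\cite{THG}. The pairs $(a,b)=(Lv-\phi(v),\phi(v)-\mu v)$ form a monotone set if $\phi$ is of sector type, and a cyclically monotone set if $\phi$ is of gradient type. Conversely, every nonempty monotone set lies in the graph of a maximal monotone operator $F$. If the set is cyclically monotone, one can take $F=\partial g$ with $g$ closed, proper and convex. The resolvent $J=(I+F)^{-1}$ is single-valued and defined everywhere, and
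\begin{equation}\label{interp}
\phi(v)=\mu v+(I-J)\bigl((L-\mu)v\bigr)
\end{equation}
is a map of the corresponding type that produces the given pairs.

\emph{The constraints.}
Let $\xi=(x,w)$ and $R=[\,I-Az^{-1}\;\;{-Bz^{-1}}\,]$. Along~\eqref{alg}, $R\xi$ equals $x[0]$ at time $0$ and vanishes afterwards.

Fix an oracle and omit its index. Take distinct $l_1,\dots,l_q\in\Z_+\cup\{\infty\}$ with $q\ge2$, and put $l_{q+1}=l_1$ and $a[-\infty]=b[-\infty]=0$. For sector type, allow only $q=2$. Because $\phi(0)=0$, every trajectory satisfies
\begin{equation}\label{cycle}
\sum_{s=1}^q\ip{a[k-l_s]-a[k-l_{s+1}]}{b[k-l_s]}\ge0\qquad\text{for all }k .
\end{equation}
Each such inequality gives a hard IQC with a polynomial filter, for any weight and with zero offset.

On $|z|=r$, the Hermitian form of this IQC is $\re(\bar b\,h(z)\,a)$, where
\[
h(z)=\sum_{s:\,l_s<\infty}r^{-2l_s}\;-\sum_{s:\,l_s,l_{s+1}<\infty}r^{-2l_s}z^{-(l_{s+1}-l_s)} .
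\]
This is a multiplier of gradient type at radius $r$. For $q=2$, these functions are, up to positive factors, exactly $1$ and $|1-z^{-l}|^2$ with $l\ge1$.

Let $\Sigma$ be the set of $r\in(0,\infty]$ that no finite subfamily of~\eqref{cycle} certifies. It is closed. The multiplier classes are convex cones, so the Zames--Falb test succeeds at every finite $r\notin\Sigma$.

We also have $\infty\notin\Sigma$. At $z=\infty$, the kernel of $R$ is $x=0$, so $v=Dw$. Since $D$ is strictly lower triangular, the form $\sum_j\delta^j\re(\bar b_ja_j)$ tends to $-|\tilde w|^2$ as $\delta\to0$, in the variables $\tilde w_j=\delta^{j/2}w_j$. It is thus negative definite for small $\delta>0$. Hence $\Sigma$ is bounded.

\emph{Each $r\in\Sigma$ is attained.}
For each finite subfamily, Lemma~\ref{lem:alt} gives a probability measure on $E_r$ under which the corresponding forms have nonnegative mean. By weak-$*$ compactness, one probability measure $\pi$ works for the whole family.

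Let $\X=L^2(\pi;\C)$, viewed as a real Hilbert space. For $k\in\Z$, let $\xi[k]$ be the function $(z,c)\mapsto z^kc$. This two-sided sequence satisfies the linear equations in~\eqref{alg} and all inequalities~\eqref{cycle}. For each oracle, the pairs $(a[k],b[k])$ together with $(0,0)$ therefore form a monotone or cyclically monotone set, as its type requires.

Formula~\eqref{interp} now gives oracles for which $\xi$ is a trajectory, and $|x[k]|=r^k|x[0]|$. If $x[0]$ were zero, explicitness would give $w[0]=0$, contradicting $|\xi[0]|=1$.

\emph{The test fails at each $r\in\Sigma$.}
It suffices to show that $I_h=\int\re(\bar b\,h(z)\,a)\,d\pi\ge0$ for every multiplier $h$. For sector type, this follows from~\eqref{cycle}.

For gradient type, normalize the potential by $g(0)=0$. Since $0\in\partial g(0)$ and $b[k]\in\partial g(a[k])$, we have $0\le g(a[k])\le\ip{a[k]}{b[k]}$. So $g_k=r^{-2k}g(a[k])$ is bounded and nonnegative. For every $k$, the subgradient inequality and $\sum_{l\ne0}h_l\le h_0$ give
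\[
I_h=r^{-2k}\Bigl\langle h_0a[k]-\sum_{l\ne0}h_la[k-l],\,b[k]\Bigr\rangle\ge h_0g_k-\sum_{l\ne0}h_lr^{-2l}g_{k-l}.
\]
Letting $g_k$ approach its supremum yields
\[
I_h\ge\Bigl(h_0-\sum_{l\ne0}h_lr^{-2l}\Bigr)\sup_kg_k\ge0 .
\]
Thus~\eqref{zf} cannot hold, and $\Sigma$ is exactly the set on which the test fails.

\emph{Conclusion.}
Since $\Sigma$ is bounded, $\rho_\star<\infty$. If $\rho_\star>0$, then $\rho_\star\in\Sigma$ by closedness, which proves (b). If $\rho>\rho_\star$, compactness of $[\rho,\infty]$ gives one finite subfamily that certifies every radius in that interval. Theorem~\ref{thm:main} with $\beta=0$ then gives $\rho^{-k}|x[k]|\le\norm{\xi}_{\rho,k}\le\gamma|x[0]|$, which proves (a). \qed

\begin{thebibliography}{99}\small
\bibitem{BC} H.~H. Bauschke and P.~L. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, 2nd edition, 2017.
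\bibitem{BLPR} R.~Boczar, L.~Lessard, A.~Packard, and B.~Recht. Exponential stability analysis via integral quadratic constraints. arXiv:1706.01337, 2017.
\bibitem{CD} D.~W. Catlin and J.~P. D'Angelo. A stabilization theorem for Hermitian forms and applications to holomorphic mappings. \emph{Math. Res. Lett.}, 3, 1996.
\bibitem{CL} S.~Cyrus and L.~Lessard. Unified necessary and sufficient conditions for the robust stability of interconnected sector-bounded systems. arXiv:1809.08742, 2018.
\bibitem{CL2} S.~Cyrus and L.~Lessard. Generalized necessary and sufficient robust boundedness results for feedback systems. arXiv:2101.01900, 2021.
\bibitem{Freeman} R.~A. Freeman. Noncausal Zames--Falb multipliers for tighter estimates of exponential convergence rates. In \emph{American Control Conference}, 2018.
\bibitem{HS} B.~Hu and P.~Seiler. Exponential decay rate conditions for uncertain linear systems using integral quadratic constraints. \emph{IEEE Trans. Automat. Control}, 61, 2016.
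\bibitem{Kh} A.~Kharitenko. Existence of stable Lur'e systems for which the O'Shea--Zames--Falb stability test fails. arXiv:2607.23599, 2026.
\bibitem{KS} A.~Kharitenko and C.~W. Scherer. On the exactness of a stability test for discrete-time Lur'e systems with slope-restricted nonlinearities. \emph{IEEE Trans. Automat. Control}, 69, 2024.
\bibitem{KK} S.~Z. Khong and C.-Y. Kao. Converse theorems for integral quadratic constraints. arXiv:1905.10600, 2019.
\bibitem{LRP} L.~Lessard, B.~Recht, and A.~Packard. Analysis and design of optimization algorithms via integral quadratic constraints. \emph{SIAM J. Optim.}, 26, 2016.
\bibitem{Matsui} T.~Matsui. NP-hardness of linear multiplicative programming and related problems. \emph{J. Global Optim.}, 9, 1996.
\bibitem{MR} A.~Megretski and A.~Rantzer. System analysis via integral quadratic constraints. \emph{IEEE Trans. Automat. Control}, 42, 1997.
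\bibitem{MT} A.~Megretski and S.~Treil. Power distribution inequalities in optimization and robustness of uncertain systems. \emph{J. Math. Systems Estim. Control}, 3, 1993.
\bibitem{MSE} S.~Michalowsky, C.~Scherer, and C.~Ebenbauer. Robust and structure exploiting optimisation algorithms: an integral quadratic constraint approach. \emph{Int. J. Control}, 94, 2021.
\bibitem{PS} S.~Pokutta and B.~Stellato. The exact worst-case asymptotic rate of Nesterov acceleration for strongly convex optimization. arXiv:2610.15125, 2026.
\bibitem{Quillen} D.~G. Quillen. On the representation of Hermitian forms as sums of squares. \emph{Invent. Math.}, 5, 1968.
\bibitem{SV} C.~W. Scherer and J.~Veenman. Stability analysis by dynamic dissipation inequalities: on merging frequency-domain techniques with time-domain conditions. \emph{Systems Control Lett.}, 121, 2018.
\bibitem{Seiler} P.~Seiler. Stability analysis with dissipation inequalities and integral quadratic constraints. \emph{IEEE Trans. Automat. Control}, 60, 2015.
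\bibitem{Shamma} J.~S. Shamma. Robust stability with time-varying structured uncertainty. \emph{IEEE Trans. Automat. Control}, 39, 1994.
\bibitem{THG} A.~B. Taylor, J.~M. Hendrickx, and F.~Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. \emph{Math. Program.}, 161, 2017.
\bibitem{W71} J.~C. Willems. Least squares stationary optimal control and the algebraic Riccati equation. \emph{IEEE Trans. Automat. Control}, 16, 1971.
\bibitem{W74} J.~C. Willems. On the existence of a nonpositive solution to the Riccati equation. \emph{IEEE Trans. Automat. Control}, 19, 1974.
\bibitem{Yak} V.~A. Yakubovich. Necessity in quadratic criterion for absolute stability. \emph{Int. J. Robust Nonlinear Control}, 10, 2000.
\end{thebibliography}

\end{document}
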